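# Exact Classification Rates for Convex Risk Minimization Over the Hull of a VC Class

Claude

*Autonomous unpublished manuscript*

Risk bounds for boosting-type classifiers are usually obtained by bounding the excess surrogate risk and then applying a comparison inequality. We show that the resulting exponent cannot be improved for any infinite base class of finite VC dimension. We consider empirical minimization of a smooth, strictly curved convex loss over an $\ell_1$ ball of fixed radius, with no approximation error. Under a low-noise condition with exponent $\alpha\in(0,1]$ and a sufficiently large constant, the worst-case excess misclassification risk has upper exponent exactly $-2/((2+\rho)(2-\alpha))$, where $\rho$ is the growth exponent of the fat-shattering dimension of the hull. The minimax exponent for the same distributions is strictly better. Over base classes of VC dimension $V$, the worst rate is exactly $n^{-(V+1)/((2V+1)(2-\alpha))}$. This is slower than the rate stated by Bartlett, Jordan, and McAuliffe (2006, thm. 5). For every $V$ and every $\alpha<1$, a single distribution contradicts that statement.

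KEY WORDS: Boosting; Fat-shattering dimension; Indiscernible sequence; Low noise; Lower bound; Surrogate loss.

## 1. INTRODUCTION

A classifier trained with a convex loss is judged by its sign, but it is fitted as a real-valued function. When the size of that function is constrained, the fit must divide a limited budget among different parts of the covariate space. The convex loss can reward uses of the budget that do nothing for the sign. In this article we determine what this costs for linear combinations of base classifiers under an $\ell_1$ constraint.

The standard analysis is due to Bartlett, Jordan, and McAuliffe (2006), henceforth BJM, who built on Zhang (2004). Curvature of the loss gives a fast rate $\epsilon_n$ for the excess surrogate risk. Under the low-noise condition of Tsybakov (2004) with exponent $\alpha$, a comparison inequality then bounds the excess misclassification risk by a multiple of

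$$\epsilon_n^{1/(2-\alpha)}. \tag{1}$$

There is reason to suspect that (1) is loose. Comparison inequalities are known to be sharp over arbitrary discriminant functions (BJM, thm. 1; see also Frongillo and Waggoner 2021), but the extremal functions put their error exactly where it changes the sign. An empirical minimizer need not behave in this way. Indeed, Audibert and Tsybakov (2007) showed that passing through a mean squared error can give suboptimal bounds under low noise.

The known lower bounds for surrogate methods that are closest to ours have other causes. Those of Long and Servedio (2010) and Ben-David, Loker, Srebro, and Sridharan (2012) come from misspecification. That of Lecué (2007) concerns selection from a finite, nonconvex set. They leave open the behavior of the empirical minimizer over a convex class that contains the optimal function.

We show that the empirical minimizer attains the exponent in (1) for *every* infinite base class of finite VC dimension. If the fat-shattering dimension of the hull grows with exponent $\rho$, then the worst-case exponents of the empirical minimizer and of the best possible classifier are, respectively,

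$$-\frac{1}{2-\alpha+\rho(1-\alpha/2)}\qquad\text{and}\qquad-\frac{1}{2-\alpha+\rho(1-\alpha)}.$$

Here the radius is fixed, the loss is smooth and strictly curved, the noise constant is sufficiently large, and exponents are upper limits. Because $\rho\ge1$, the two differ for every $\alpha>0$. The result also shows that the exponent in theorem 5 of BJM is incorrect, and supplies the exact replacement.

The mechanism is a competition for the budget. The optimal function spends it on a rare set, whereas the empirical minimizer diverts a fixed fraction to fit label noise on a common set. The difficulty is to find two such sets in an arbitrary base class, where the same base classifiers might serve both. We use indiscernible sequences, their alternation numbers, and the distinction between ordered and totally indiscernible sequences. These tools come from model theory (see Simon 2015, chap. 2), and we prove the facts that we need.

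Section 2 states the results and gives examples. Section 3 develops the combinatorial structure, and Section 4 proves the lower bounds. Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2. THE RATE OF THE EMPIRICAL MINIMIZER

### 2.1 Setup

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{\pm1\}$, and put $u(x)=\mathbf E(Y|X=x)$. Write $R(f)=P(\operatorname{sign}f(X)\ne Y)$, with $\operatorname{sign}0=-1$, and $R_\phi(f)=\mathbf E\phi(Yf(X))$. Their infima over measurable $f$ are $R^*$ and $R^*_\phi$. Points of $\mathcal X$ are measurable, and we make the usual measurability assumptions in the upper bounds. The distributions in the lower bounds are discrete.

Throughout, $\mathcal G\subseteq\{\pm1\}^{\mathcal X}$ is infinite and has finite VC dimension. A function has *weight at most $b$* if it equals $\sum_i\lambda_ig_i$ with $g_i\in\mathcal G$ and $\sum_i|\lambda_i|\le b$. We allow countable sums, which changes nothing on finite sets. Fix $B>0$, and let $\mathcal F$ consist of the functions of weight at most $B$. Let $\hat f$ be any minimizer over $\mathcal F$ of

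$$\hat R_\phi(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)),$$

based on an iid sample.

*Assumption A.* The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable, with $\phi'(0)<0$. On $[-B,B]$:

- A.1. $\phi'$ is Lipschitz.
- A.2. $a\mapsto\phi(a)+\phi(-a)$ is strongly convex.
- A.3. For some $c>0$, $\{\phi(a)+\phi(a')\}/2-\phi((a+a')/2)\ge c\{\phi(a)-\phi(a')\}^2$.

The exponential, logistic, quadratic, and truncated quadratic losses satisfy this assumption for every $B$. It is in force from now on.

Let $\mathcal P(\alpha,c_0)$ be the set of distributions for which some $f^*\in\mathcal F$ has $R_\phi(f^*)=R^*_\phi$ and the noise condition of BJM holds:

$$\Pr(f(X)u(X)<0)\le c_0\,(R(f)-R^*)^\alpha\quad\text{for all } f:\mathcal X\to\{\pm1\}. \tag{2}$$

Recall that $R(f)-R^*$ is the integral of $|u|$ over the set where $f$ has the wrong sign. Hence, if $|u|\ge r>0$ on a set $A$,

$$\Pr(X\in A,\ f(X)u(X)<0)\le P_X(A)^{1-\alpha}r^{-\alpha}(R(f)-R^*)^\alpha. \tag{3}$$

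Define the worst-case excess risk

$$\mathcal R_n=\sup_{P\in\mathcal P(\alpha,c_0)}\{\mathbf ER(\hat f)-R^*\},$$

and let $\mathcal M_n$ be the infimum of the same quantity over all learning rules.

*Definition 1.* A finite set $S$ is *$\gamma$-shattered* by a class if every function $S\to[-\gamma,\gamma]$ is the restriction of a member of the class. Let $d(\gamma)$ be the largest size of a set that is $\gamma$-shattered by the functions of weight at most 1, and put

$$\rho=\limsup_{\gamma\to0}\frac{\log d(\gamma)}{\log(1/\gamma)}.$$

By symmetry and convexity, $d(\gamma)$ is the fat-shattering dimension of the hull at margin $\gamma$. It is also the $\gamma$-VC dimension of $\mathcal G\cup-\mathcal G$, in the terminology of Alon, Gonen, Hazan, and Moran (2023).

A class of VC dimension $V$ has $L_2$ covering numbers $O(r^{-2V})$ (Haussler 1995). Theorem 2.6.9 of van der Vaart and Wellner (1996) therefore gives

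$$\sup_Q\log\mathcal N(r,\mathcal F,L_2(Q))\le Cr^{-2V/(V+1)}. \tag{4}$$

In particular, $d(\gamma)=O(\gamma^{-2V/(V+1)})$. Lemma 2 shows that $d(\gamma)\ge\lfloor1/\gamma\rfloor$. Thus $1\le\rho\le2V/(V+1)$.

### 2.2 Main Results

**Theorem 1.** Let $0<\alpha\le1$. For all sufficiently large $c_0$, the following hold.

1. $\displaystyle\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{2}{(2+\rho)(2-\alpha)}$.
2. If $d(\gamma)\asymp\gamma^{-\rho}$ as $\gamma\to0$, then $\mathcal R_n\asymp n^{-2/((2+\rho)(2-\alpha))}$ as $n\to\infty$.

Condition (2) allows $u$ to vanish on a set of positive probability, and the distributions used to prove Theorem 1 have this feature. They also vary with $n$. For the usual base classes, either feature can be removed.

**Theorem 2.** Suppose that $\mathcal X$ is a Euclidean space and that, on each finite set, every decision stump agrees with a member of $\mathcal G\cup-\mathcal G$.

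1. Theorem 1 remains true if the supremum defining $\mathcal R_n$ is restricted to distributions with $\Pr(u(X)=0)=0$.
2. For $0\le\alpha<1$, there are a single $P\in\mathcal P(\alpha,1)$ and an infinite sequence of sample sizes along which, with probability at least $1/2$,
$$R(\hat f)-R^*\ge n^{-2/((2+\rho)(2-\alpha))-o(1)}.$$

The next result shows that these slow rates are a property of the method.

**Theorem 3.** For $0<\alpha\le1$ and all sufficiently large $c_0$,

$$\limsup_{n\to\infty}\frac{\log\mathcal M_n}{\log n}=-\frac1{2-\alpha+\rho(1-\alpha)}.$$

This is the exponent that Audibert and Tsybakov (2007) obtained from entropy in the supremum norm. Our class is not totally bounded in that norm, so the Appendix gives a proof using covers of the sample.

The upper bounds in Theorem 1 follow from the argument of BJM, which we record in the following form.

**Lemma 1.** If $\sup_Q\log\mathcal N(r,\mathcal F,L_2(Q))\le Cr^{-\rho'}$ for some $0<\rho'<2$, then $\mathcal R_n=O(n^{-2/((2+\rho')(2-\alpha))})$. The hypothesis holds for every $\rho'\in(\rho,2)$. It holds for $\rho'=\rho$ if $d(\gamma)\asymp\gamma^{-\rho}$.

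### 2.3 Examples

*Example 1 (Stumps and rectangles).* Decision stumps in a fixed dimension have $d(\gamma)\asymp1/\gamma$ (Alon et al. 2023), so $\mathcal R_n\asymp n^{-2/(3(2-\alpha))}$. For $\alpha=1$ this is $n^{-2/3}$, whereas $n^{-1+o(1)}$ is attainable. Axis-parallel rectangles also have $\rho=1$ (da Cunha, Larsen, and Zou 2026), and hence the same exponents.

*Example 2 (Halfspaces).* The classifiers $\operatorname{sign}(x_V-a_0-\sum_{i<V}a_ix_i)$ on $\mathbb R^V$ form a class of VC dimension $V$. On finite sets, they and their negatives realize all halfspaces. For halfspaces in $\mathbb R^V$, Alon et al. (2023) proved that $d(\gamma)\asymp\gamma^{-2V/(V+1)}$.

Example 2, Theorem 1, Lemma 1, and (4) give the exact rate in terms of the VC dimension.

**Corollary 1.** Let $V\ge1$ and $0<\alpha\le1$. Every base class of VC dimension $V$ has

$$\mathcal R_n=O\big(n^{-(V+1)/((2V+1)(2-\alpha))}\big).$$

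The class of Example 2 attains this order when $c_0$ is sufficiently large.

With no approximation error, theorem 5 of BJM asserts the rate $n^{-(V+2)/(2(V+1)(2-\alpha))}$, which is strictly faster for every $V\ge1$. Theorem 2 contradicts that assertion for $\alpha<1$, even though its constant may depend on $P$. For $\alpha=1$, Corollary 1 rules out a constant that is uniform over $\mathcal P(1,c_0)$.

The discrepancy arises from the use of the entropy exponent $2V/(V+2)$ in place of the one in (4). The same rate exponent appears for a penalized estimator in Blanchard, Lugosi, and Vayatis (2003). The bound (4) is classical. What we add is that the corrected exponent is attained by the misclassification risk itself.

## 3. GENERIC CHAINS IN A VC CLASS

From here on we replace $\mathcal G$ by $\mathcal G\cup-\mathcal G$. This preserves $\mathcal F$ and the finiteness of the VC dimension.

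Let $S_1,S_2,\ldots$ be finite sets with $|S_k|\to\infty$, such that any two points of the same $S_k$ are separated by a member of $\mathcal G$. Such sets exist because $\mathcal G$ is infinite. Fix an ultrafilter $\mathcal U$ on $\mathcal X$ that contains every $Z$ with $|Z\cap S_k|/|S_k|\to1$. Then

$$\limsup_{k}\frac{|Z\cap S_k|}{|S_k|}>0\quad\text{for every }Z\in\mathcal U. \tag{5}$$

In Sections 3 and 4 and the proof of Lemma 2, "almost all" means "for all points of some member of $\mathcal U$."

A property of $(x_1,\ldots,x_r)$ is *generic* if for almost all $x_1$, for almost all $x_2$, and so on in this order, it holds. Exactly one of a property and its negation is generic, and finite conjunctions of generic properties are generic. A prefix $(x_1,\ldots,x_j)$ is *good* for a property if, with the prefix fixed, the property is generic in the remaining variables. For $j=r$ this means that the property holds.

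A good proper prefix stays good when almost any point is appended. Thus, given finitely many generic properties, we can choose points one at a time so that every increasing tuple of the appropriate length has each property.

For a finite set $D$ and a trace $v\in\mathcal G|_D$, let $W_v$ be the set of sign words $\omega_1\cdots\omega_r$ for which the following property is generic:

$$\text{some }g\in\mathcal G\text{ has }g|_D=v\text{ and }g(x_i)=\omega_i\text{ for all }i.$$

Write $W$ for the case $D=\emptyset$, so that $W=\bigcup_vW_v$ for every $D$. A sequence is *homogeneous over $D$* if, on each of its increasing tuples and for each $v$, the functions with trace $v$ realize exactly the words of $W_v$ of that length. Arbitrarily long homogeneous sequences exist, by the selection just described. Restricting a function to a shorter tuple, or evaluating it on a longer one, gives two rules:

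- *Deletion.* Every subsequence of a word in $W_v$ is in $W_v$.
- *Insertion.* At any position in a word of $W_v$, some letter can be inserted so that the result is in $W_v$.

Let $s$ be the largest number of sign changes in a word of $W$. A generic pair of points is separated, so $s\ge1$. A word with $2r$ changes contains every word of length $r$ as a subsequence, so $s<\infty$ because the VC dimension is finite.

A sequence of disjoint finite sets, called *blocks*, is *admissible* if every tuple of at most $s+2$ points, taken in order from distinct blocks, is good for the generic property "no member of $\mathcal G$ alternates on $x_1,\ldots,x_{s+2}$." Shrinking or deleting blocks preserves admissibility. We use two consequences of the definition:

- (B1) Along points taken in order from distinct blocks, each $g\in\mathcal G$ changes sign at most $s$ times.
- (B2) There is a $Z\in\mathcal U$ such that any finite subset of $Z$ can be appended as a new block.

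We are in the *ordered case* if $W$ contains $(+)^r(-)^r$ for every $r$, and in the *unordered case* otherwise.

**Lemma 2.** Consider an admissible sequence with union $D$, and let $Z\in\mathcal U$. For every $L$ larger than a constant depending only on $\mathcal G$ and $\mathcal U$, we can append a *chain* of singleton blocks $x_0,\ldots,x_L\in Z$ with the following properties.

1. Every trace on $D$ is realized by a member of $\mathcal G$ that is constant on the chain. Some member equals 1 on both $D$ and the chain.
2. For $0\le i\le L-s$, some $g_i\in\mathcal G$ equals 1 on $D\cup\{x_0\}$, changes sign along the chain exactly at the $s$ steps from $x_i$ to $x_{i+s}$, and equals $(-1)^s$ at almost all points.
3. In the ordered case, the indicator of any interval of the chain agrees, on $D$ and the chain, with a function of weight at most 1.
4. In the unordered case, the restriction of $\mathcal G$ to $D$ and the chain is invariant under permutations of the chain. If $g$ takes its minority value on the chain at $j$ points, then $2j\le s$. If, in addition, $g$ is not constant on $D$, then $2j\le s-1$.

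Moreover, $d(\gamma)\ge\lfloor1/\gamma\rfloor$.

The functions in part 2 use up all of their sign changes on the chain. A function that varies on $D$ has fewer available there, and this is the source of the competition. To fit noise without disturbing other points, we also need the following lemma.

**Lemma 3.** Let $K$ be a compact, convex, symmetric set of functions on a finite set, and let $x$ be a point of that set. If $K$ $\gamma$-shatters $S$, then $\{f\in K:f(x)=0\}$ $(\gamma/2)$-shatters a subset of $S$ of size at least $\lfloor|S|/2\rfloor$.

## 4. LOWER BOUNDS UNDER LOW-NOISE CONDITIONS

### 4.1 The Hard Distributions

Write the conditional risk as $Q_u(a)=\{(1+u)\phi(a)+(1-u)\phi(-a)\}/2$. Then

$$2Q_u'(a)=\phi'(a)-\phi'(-a)+u\{\phi'(a)+\phi'(-a)\}. \tag{6}$$

For $|u|\le1/2$, A.1 and A.2 imply that $Q_u'$ is increasing and bi-Lipschitz on $[-B,B]$, uniformly in $u$. Near $a=0$, the coefficient of $u$ in (6) is negative and bounded away from 0. Hence, for some $u_0\in(0,1/2]$, the minimizer $z(u)$ of $Q_u$ lies in $(-B,B)$ and is an odd, increasing, bi-Lipschitz function of $u\in[-u_0,u_0]$.

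Put $a_0=z(u_0/2)$. We specify a distribution by giving its marginal and a function $f^*$ with $|f^*|\le a_0$ on the support, and setting $u=z^{-1}(f^*)$. Then $R_\phi(f^*)=R_\phi^*$ and $|u|\asymp|f^*|$.

Call a sequence $\gamma_k\to0$ *regular* if, for some $C$,

$$d(K\gamma_k)\le CK^{-1/2}d(\gamma_k)\quad\text{for all }K\ge1\text{ and all }k. \tag{7}$$

Fix such a sequence, along with $\gamma_k$-shattered sets $S_k$ of size $d(\gamma_k)$ and sample sizes $n_k\asymp d(\gamma_k)/\gamma_k^2$. Apply Section 3 to these sets.

For Theorem 2 we must repeat the construction on top of earlier ones. For a set $\Gamma$ of pairs of points, write $\mathrm{TV}_\Gamma(f)=\sum_{(x,x')\in\Gamma}|f(x)-f(x')|$. A *background* consists of:

- an admissible sequence with union $E$, and a probability distribution $P_0$ with support $E$;
- a set $\Gamma$ of pairs of consecutive singleton blocks;
- a number $b\in(0,B]$ and a function $f_0$ of weight at most $B-b$ that vanishes at almost all points, satisfies $|f_0|\le a_0$ on $E$, and has $\mathrm{TV}_\Gamma(f_0)=2s(B-b)$.

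We also fix $w\in(0,1/2)$. Theorem 1 needs only the *empty background*, for which $E=\emptyset$, $f_0=0$, $b=B$, and we take $w=1/2$.

**Proposition 1.** Fix $\alpha\in(0,1]$ and a background, which must be empty in the unordered case. There are $c,C>0$ such that, for infinitely many $k$, some finitely supported $P$ has the following properties, where $\gamma=\gamma_k$.

1. $P_X=(1-2w)P_0$ on $E$, and $R_\phi^*$ is attained by some $f^*\in\mathcal F$ that equals $f_0$ on $E$.
2. Outside $E$, we have $u=0$ except on a set $A$ with $P_X(A)\le C\gamma^{2\alpha/(2-\alpha)}$, on which $|u|\ge c\gamma^{2(1-\alpha)/(2-\alpha)}$.
3. At sample size $n_k$, with probability at least $.8$, every empirical minimizer has $R(\hat f)-R^*\ge c\gamma^{2/(2-\alpha)}$.
4. In the ordered case, $P_X$ and $f^*$ form a new background.

The construction uses small constants $\epsilon,\mu,\theta,\kappa,\tau$ and a large constant $l_0$, chosen in this order and independently of $k$. We take $\theta\le b$ and $\kappa=\theta/(8sB)$. Write $n=n_k$, and let $l\ge l_0$ be a multiple of $2s$ with $l\asymp\gamma^{-2(1-\alpha)/(2-\alpha)}$.

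*The common set.* Take $Z$ as in (B2), with $f_0=0$ on $Z$. By (5), for infinitely many $k$ the set $S'=Z\cap S_k$ contains a fixed fraction of $S_k$. Consider only these $k$. Append $S'$ as a block, followed by a chain $x_0,\ldots,x_{2l+2}$ in $Z$.

By Lemma 2, part 1, the functions of weight at most 1 that are constant on the chain still $\gamma$-shatter $S'$. Apply Lemma 3 successively at each point of $E\cup\{x_0\}$. For some $c_2>0$ independent of $k$ and $l$, we obtain a subset of $S'$ of size at least $c_2d(\gamma)$ that is $c_2\gamma$-shattered by the functions of weight at most $b/2$ that vanish on $E$ and the chain. Let $M$ consist of $m=\lfloor\mu d(\gamma)\rfloor$ of its points, and put

$$\delta^2=m/n\asymp\mu\gamma^2.$$

*The rare set.* Define

$$\zeta_i=-\frac12\sum_{j=0}^{l/s-1}(-1)^{js}g_{i+js}.$$

This function has weight at most $l/(2s)$. Its increments from $x_i$ to $x_{i+l}$ are $+1,-1,\ldots,+1,-1$. On $E$, $S'$, and the chain, it therefore equals the indicator of $\{x_{i+1},x_{i+3},\ldots,x_{i+l-1}\}$ plus a constant independent of $i$. It equals the same constant at almost all points.

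Put $b'=b-\theta/(4s)$ in the ordered case and $b'=B$ in the unordered case. Let $t=sb'/l$, and define

$$h=t\{(1-\kappa)(\zeta_0-\zeta_{l+1})-\kappa(\zeta_1-\zeta_{l+2})\},\qquad f^*=f_0+h.$$

Then $h$ has weight at most $b'$, so $f^*\in\mathcal F$. We take $l_0$ large enough that $t\le\min\{a_0,b/8\}$.

Let $\iota=1$ on $x_1,\ldots,x_l$ and $\iota=-1$ on $x_{l+2},\ldots,x_{2l+1}$. Let $A$ be the union of these two halves. In each half, call the first, third, and subsequent odd-numbered points *peaks*, and the others *troughs*. There are $l$ of each kind, and

$$\iota h=(1-\kappa)t\ \text{ at peaks},\qquad \iota h=-\kappa t\ \text{ at troughs}.$$

The function $h$ vanishes on $E$, on $M$, at $x_0,x_{l+1},x_{2l+2}$, and at almost all points. Its total variation along the chain is $2lt=2sb'$.

*The marginal.* Put $(1-2w)P_0$ on $E$ and mass $w/m$ on each point of $M$. Give each peak mass $p$ and each trough mass $q=\tau p$, where

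$$lqt^2=\epsilon\delta^2\ \text{ (ordered case)},\qquad lpt^2=\epsilon\delta^2\ \text{ (unordered case)}. \tag{8}$$

Thus $P_X(A)\asymp\gamma^2/t^2\asymp\gamma^{2\alpha/(2-\alpha)}\to0$. Divide the remaining mass, $w-P_X(A)$, equally among $x_0,x_{l+1},x_{2l+2}$. Parts 1 and 2 of the proposition now hold.

### 4.2 The Competition for the Budget

Let $p_x$ and $\hat p_x$ be the true and empirical masses of $x$. Let $\bar Y_x$ be the average label there, and put $\hat z(x)=z(\bar Y_x)$. We write $\|\cdot\|$ for the $L_2(P_X)$ norm. On the support, each $f\in\mathcal F$ has a finite representation

$$f=\sum_g\lambda_gg,\qquad\lambda_g>0,\quad\sum_g\lambda_g\le B. \tag{9}$$

Two lemmas describe the sample. The first shows that the noise on $M$ can be fitted, and the second that fitting it takes a fixed share of the budget. For later use, both allow $f^*$ to equal any constant $a\in[0,a_0]$ on $M$ and at $x_0,x_{l+1},x_{2l+2}$. For now, $a=0$.

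**Lemma 4.** For large $k$, with probability at least $1-1/n$, every support point has $\hat p_x/p_x\in[1/2,2]$ and $|\bar Y_x|\le u_0$. There is a $C_1$, depending only on $\phi$ and $B$, such that for any $\epsilon>0$, all sufficiently small $\mu$, and large $k$, this event and the following statements hold together with probability at least $.85$.

1. $\|\hat f-\hat z\|^2\le C_1\|f-\hat z\|^2$ for every $f\in\mathcal F$.
2. $\max_A|\hat z-f^*|=o(t)$, $\ \sum_{x\notin M}p_x(\hat z-f^*)^2=o(\delta^2)$, and $\|\hat z-f^*\|\le C\delta$.
3. Some $y$ of weight at most $b/2$ vanishes on $E$ and the chain and satisfies $\sum_{x\in M}p_x(a+y-\hat z)^2\le\epsilon\delta^2$.

**Lemma 5.** There is an $\epsilon_0>0$, depending only on $\phi$ and $B$, with the following property. For each $\mu$, there is a $\theta\in(0,b]$, independent of $a,\kappa,\tau$, and $l$, such that with probability tending to 1, every representation (9) of a function with $\sum_{x\in M}p_x(f-\hat z)^2\le\epsilon_0\delta^2$ satisfies

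$$\sum_{g\text{ not constant on }M}\lambda_g\ge\theta. \tag{10}$$

*Proof of Proposition 1.* Put $\epsilon=\epsilon_0/(4C_1)$, choose $\mu$ and $\theta$ from the lemmas, and work on the intersection of their events.

In the ordered case, compare $\hat f$ with

$$f^\circ=f_0+y+(1-\kappa)t\,\iota\mathbb 1_A.$$

By Lemma 2, part 3, this agrees on the support with a function of weight at most $B-b/2+2t\le B$. Off $M$, it differs from $f^*$ only at the troughs, where the difference has size $t$. In the unordered case, take $f^\circ=y$.

In both cases, (8) and Lemma 4 give $\|f^\circ-\hat z\|^2\le4\epsilon\delta^2$ for large $k$. Thus $\|\hat f-\hat z\|^2\le\epsilon_0\delta^2$, and $\hat f$ satisfies (10). With $e=\hat f-f^*$ and $C_2=8C_1$, we also have, for a constant $C_3$,

$$\sum_{x\notin M}p_xe(x)^2\le C_2\epsilon\delta^2,\qquad\|e\|\le C_3\delta. \tag{11}$$

It suffices to show that a fixed fraction of the troughs is misclassified. The excess risk is then at least a constant times $lq\kappa t\asymp\gamma^2/t\asymp\gamma^{2/(2-\alpha)}$.

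*The ordered case.* Let $\Gamma'$ consist of $\Gamma$ and the consecutive pairs of the chain. Then

$$\mathrm{TV}_{\Gamma'}(f^*)=2s(B-b+b')=2sB-\theta/2.$$

After shrinking the block $S'$ to $M$, this proves part 4, with $\theta/(4s)$ as the new value of $b$.

By (B1), each $g$ changes sign on at most $s$ pairs in $\Gamma'$. If $g$ is not constant on $M$, then it also changes sign between some point of $M$ and $x_0$, so it changes sign on at most $s-1$ pairs in $\Gamma'$. By (10),

$$\mathrm{TV}_{\Gamma'}(\hat f)\le2sB-2\theta. \tag{12}$$

For a lower bound, replace each absolute increment of $\hat f$ by that increment times the sign of the corresponding increment of $f^*$. The points of $E$ and the three chain points outside $A$ have masses bounded away from 0, so $e=o(1)$ at these points. Therefore,

$$\mathrm{TV}_{\Gamma'}(\hat f)\ge2sB-\frac\theta2+2\sum_{\rm peaks}\iota e-2\sum_{\rm troughs}\iota e-o(1). \tag{13}$$

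By (8) and (11), the average of $e^2$ is at most $C_2t^2$ over the troughs and at most $C_2\tau t^2$ over the peaks. For small $\tau$, the sum over the peaks in (13) has absolute value at most $sB\sqrt{C_2\tau}\le\theta/8$. Combining (12) and (13) gives

$$\sum_{\rm troughs}\iota e\ge\frac{5\theta}8-o(1)\ge\frac\theta2. \tag{14}$$

The average of $\iota e$ over the troughs is thus at least $\theta/(2l)\ge4\kappa t$. By the Cauchy–Schwarz inequality, a fraction at least $4\kappa^2/C_2$ of them has $\iota e\ge2\kappa t$. At these points $\iota\hat f>0>\iota f^*$, as required.

*The unordered case.* Let $H^+$ and $H^-$ be the sets of peaks with $\iota=1$ and $\iota=-1$. Define the shortfalls

$$\Delta^\pm(f)=\sum_{H^\pm}\iota(f^*-f).$$

Because $\iota$ sums to 0 over the peaks, Lemma 2, part 4, and (10) give $\sum_{\rm peaks}\iota\hat f\le sB-\theta$. The same sum for $f^*$ is $sB-\theta/8$. Hence

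$$\Delta^+(\hat f)+\Delta^-(\hat f)\ge7\theta/8. \tag{15}$$

We first show that both shortfalls exceed $\theta/4$, apart from an event of probability $o(1)$. Put

$$T^\pm=\min\{\hat R_\phi(f)-\hat R_\phi(f^*):f\in\mathcal F,\ \|f-f^*\|\le C_3\delta,\ \Delta^\pm(f)\le\theta/4\}.$$

Both feasible sets contain $f^*$. Let $\pi$ exchange $x_j$ and $x_{j+l+1}$ for $1\le j\le l$ and fix the other points. The map $(x,y)\mapsto(\pi x,-y)$ preserves $P$. On the support, the map $f\mapsto-f\circ\pi$ preserves $\mathcal F$, fixes $f^*$, and exchanges the two shortfalls. Thus $T^+$ and $T^-$ have the same distribution.

Let $\tilde f$ attain $T^+$. Replacing one observation increases $T^+$ by at most the resulting change in the objective at $\tilde f$. The Efron–Stein inequality, the Lipschitz property of $\phi$, and the first assertion of Lemma 4 give

$$\operatorname{var}T^+\le\frac Cn\,\mathbf E\sum_x(p_x+\hat p_x)(\tilde f-f^*)^2\le\frac{C'}n\Big(\delta^2+\frac1n\Big)=O(\delta^4/m).$$

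So $|T^+-T^-|\le\delta^2m^{-1/4}$ with probability tending to 1.

On this event, suppose that $\Delta^-(\hat f)\le\theta/4$. Then $\hat f$ attains $T^-$, so $\hat R_\phi(\tilde f)-\hat R_\phi(\hat f)=o(\delta^2)$. Strong convexity and the optimality of $\hat f$ in $\mathcal F$ give $\|\tilde f-\hat f\|=o(\delta)$. By (8),

$$|\Delta^+(\tilde f)-\Delta^+(\hat f)|\le\sqrt{l/p}\,\|\tilde f-\hat f\|=o(lt)=o(1).$$

Hence $\Delta^+(\hat f)\le\theta/4+o(1)$, contradicting (15). The other sign is symmetric.

On each of $H^\pm$, the average of $-\iota e$ therefore exceeds $4\kappa t$, and the average of $e^2$ is at most $2C_2t^2$. By Cauchy–Schwarz and Lemma 4, part 2, a fraction at least $2\kappa^2/C_2$ of each set satisfies

$$\iota(\hat z-\hat f)\ge\kappa t. \tag{16}$$

For large $l_0$, each set has more than $s$ such points.

Now suppose that a trough $x$ with $f^*(x)>0$ and a trough $x'$ with $f^*(x')<0$ are both classified correctly. Then $\hat f(x)>0\ge\hat f(x')$, so some $g$ in the representation of $\hat f$ has $g(x)=1$ and $g(x')=-1$.

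Suppose that the majority value of $g$ on the chain is $-1$. By Lemma 2, part 4, some $x''\in H^+$ satisfying (16) has $g(x'')=-1$. The same lemma provides $g'\in\mathcal G$ whose values on the support are those of $g$ with $x$ and $x''$ exchanged. Moving weight from $g$ to $g'$ keeps us in $\mathcal F$ and changes $\hat R_\phi$ at the rate

$$2\hat p_{x''}Q'_{\bar Y_{x''}}(\hat f(x''))-2\hat p_xQ'_{\bar Y_x}(\hat f(x))\le\kappa t(-cp+Cq).$$

Here we used (16), together with $-Q'_{\bar Y_x}(\hat f(x))\le-Q'_{\bar Y_x}(0)\le C|\hat z(x)|$ and $|\hat z(x)|\le2\kappa t$. The constants depend only on $\phi$ and $B$. For small $\tau$ the rate is negative, contradicting optimality.

If the majority value is $+1$, exchange $x'$ with a point of $H^-$ satisfying (16) at which $g=1$. This gives the same contradiction. Consequently, all troughs of at least one sign are misclassified. ∎

### 4.3 Proofs of the Main Theorems

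*Proof of Theorem 1.* Lemma 1 gives the upper bounds. By (3), the distributions of Proposition 1 with empty background lie in $\mathcal P(\alpha,c_0)$ for some $c_0$ independent of $k$.

For part 1, choose $\gamma_k'\to0$ with $d(\gamma'_k)=(\gamma_k')^{-\rho+o(1)}$. Let $\gamma_k$ maximize $\gamma^{1/2}d(\gamma)$ over $[\gamma_k',1]$ to within a factor of 2. Then (7) holds, since $d(\gamma)=0$ for $\gamma>1$. Because $\rho\ge1$ and $\gamma_k\ge\gamma_k'$, we also have $\gamma_k\to0$ and $d(\gamma_k)=\gamma_k^{-\rho+o(1)}$. Hence $\gamma_k^2=n_k^{-2/(2+\rho)+o(1)}$, and Proposition 1 gives the result.

Suppose that the lower bound in part 2 fails for every $c_0$. Then there are increasing $n_k$ such that, with $c_0=k$,

$$\mathcal R_{n_k}\le k^{-1}n_k^{-2/((2+\rho)(2-\alpha))}.$$

The sequence $\gamma_k=n_k^{-1/(2+\rho)}$ is regular and satisfies $n_k\asymp d(\gamma_k)/\gamma_k^2$. Because $\mathcal P(\alpha,c_0)$ increases with $c_0$, Proposition 1 gives a contradiction. ∎

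*Proof of Theorem 2.* A generic pair of points is distinct, so some strict inequality in some fixed coordinate is generic. We can therefore choose homogeneous sequences that are strictly monotone in that coordinate. Stumps realize $(+)^r(-)^r$ on such sequences, so we are always in the ordered case.

For part 1, use the empty background and put $a=\min\{a_0,\theta/(32s)\}$. Add $a(1-\mathbb 1_A)$ to both $f^*$ and $f^\circ$. By Lemma 2, parts 1 and 3, this costs weight at most $3a$, so both functions remain in $\mathcal F$. Lemmas 4 and 5 apply as stated.

In deriving (13), use the signs of the increments of $h$. The right side decreases by at most $4a$, so the lower bound $\theta/2$ in (14) still holds. Now $|u|$ is bounded away from 0 on the support outside $A$. Condition (2) follows by applying (3) to $A$ and its complement. The proof of Theorem 1 then applies unchanged.

For part 2, fix the regular sequence used in part 1 of Theorem 1, and take $\alpha_j\in(\alpha,1)$ with $\alpha_j\to\alpha$. Apply Proposition 1 repeatedly. Stage $j$ uses exponent $\alpha_j$ and the background produced by stage $j-1$. It yields a distribution $P_j$, a rare set $A_j$, and a sample size $n_{(j)}$.

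At stage $j\ge2$, first choose $w_j$ with $2w_jn_{(j-1)}\le2^{-j}/10$. At every stage, then take $k$ so large that the sample sizes increase, the risk bound is at least $n_{(j)}^{-2/((2+\rho)(2-\alpha_j))-1/j}$, and

$$P_j(X\in A_j)^{1-\alpha}\big(\min_{A_j}|u|\big)^{-\alpha}\le2^{-j}.$$

The last requirement can be met because the left side is $O(\gamma_k^{2(\alpha_j-\alpha)/(2-\alpha_j)})$.

The $P_j$ converge in total variation to a distribution $P$, which satisfies (2) with $c_0=1$ by (3). The functions $h$ from the successive stages have total weight at most $B$, and each vanishes on the points introduced at the other stages. Their sum belongs to $\mathcal F$ and attains $R_\phi^*$.

Finally, $P$ is a mixture in which $P_j$ has coefficient at least $1-1/(10n_{(j)})$. With probability at least $.9$, all $n_{(j)}$ observations come from this component. The excess risk under $P$ is at least $.9$ times that under $P_j$, and the claim follows. ∎

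## 5. CONCLUSIONS

For smooth, strictly curved losses and a fixed $\ell_1$ radius, a localized surrogate bound followed by a low-noise comparison inequality gives the true worst-case exponent of the empirical minimizer. This holds for each infinite VC base class, so no special structure of the base class can improve the exponent. For every positive noise exponent, another classifier has a strictly better one.

Our lower bounds concern exact minimization at a fixed radius. They do not cover radii that grow with $n$ or are chosen by misclassification error, early stopping, or the hinge loss. Their constants, including the required noise constant, depend on the base class, and the ultrafilter argument does not estimate them.

## APPENDIX: PROOFS

We use three published entropy bounds for a class bounded by 1 with fat-shattering dimension $\mathrm{fat}(\cdot)$. In each, $0<r<1$.

- (E1) The $L_2(Q)$ entropy at radius $r$ is at most $C\,\mathrm{fat}(cr)\log(2/r)$, uniformly in $Q$ (Mendelson and Vershynin 2003).
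- (E2) If $\mathrm{fat}(Kr')\le\mathrm{fat}(r')/2$ for some $K>1$ and all $r'>0$, then the logarithm in (E1) can be dropped, with $C$ depending on $K$ (Rudelson and Vershynin 2006, thm. 1.3).
- (E3) The entropy in the supremum norm on $N$ points is at most $C\,\mathrm{fat}(cr)\log^2(2N/r)$ (Alon, Ben-David, Cesa-Bianchi, and Haussler 1997).

### Proof of Lemma 1

The assertions about the hypothesis follow from (E1) and (E2). Put $\ell_f=\phi(Yf(X))-\phi(Yf^*(X))$. By A.3 and the optimality of $f^*$, we have $\mathbf E\ell_f^2\le C\mathbf E\ell_f$. The loss class satisfies the same entropy bound as $\mathcal F$, up to a constant. The local entropy inequality of Mendelson (2002) gives

$$\mathbf E\sup_{f:\,\mathbf E\ell_f=r}(\mathbf E-\hat{\mathbf E})\ell_f\le C\max\{n^{-1/2}r^{(2-\rho')/4},\ n^{-2/(2+\rho')}\}.$$

This is at most $r/12$ whenever $r\ge C'n^{-2/(2+\rho')}$. Lemma 6 of BJM, applied as in the proof of their theorem 4, now shows that with probability at least $1-e^{-x}$,

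$$R_\phi(\hat f)-R_\phi^*\le C(n^{-2/(2+\rho')}+x/n).$$

By A.1, their transform $\psi(u)=\phi(0)-\inf Q_u$ is at least $cu^2$. Their theorem 3 therefore gives $(R(f)-R^*)^{2-\alpha}\le C(R_\phi(f)-R_\phi^*)$. Integrating the tail completes the proof. ∎

### Proof of Lemma 2

Choose $L+s+1$ points of $Z$ successively, so that they are homogeneous over $D$ and are admissible as singleton blocks. We keep the first $L+1$.

An alternating word of length $s+1$ belongs to $W$, and by symmetry we may take it to start with $+$. Any letter inserted at either end must repeat its neighbor, because $s$ is maximal. This gives $g_i$ on the longer sequence for $0\le i\le L$. Its values on $D$ and at almost all points are forced by (B1) and (B2). Part 2 follows, and $g_L$ is the function equal to 1 in part 1. By insertion followed by deletion, each $W_v$ contains arbitrarily long constant words. This completes part 1.

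There are finitely many traces, so in the ordered case one $W_v$ contains $(+)^{L+1}(-)^{L+1}$. All words $(+)^i(-)^{L+1-i}$ are then realized on the chain with the same trace. Their half-differences prove part 3.

In the unordered case, fix $r$ such that neither $(+)^r(-)^r$ nor its negative is in $W$. A word with at least $2r$ letters of each sign contains one of these as a subsequence: stop when one sign has first appeared $r$ times. Thus every word of $W$ has fewer than $2r$ letters of one sign.

Let $L\ge4r$. Suppose that $g$ has trace $v$, majority value $\omega$, and $j$ minority points on the chain. Insert arbitrarily many letters into each gap of its word, including the two ends. Fewer than $2r$ letters of the result differ from $\omega$. By deletion, every word with at most $j$ letters equal to $-\omega$ belongs to $W_v$. This proves permutation invariance.

In particular, trace $v$ is realized with a word on the chain that starts with $\omega$ and has $2j$ sign changes. If $v$ is not constant, then some point of $D$ supplies one more change. The bounds in part 4 follow from (B1).

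Finally, on the chain, the indicator of any single point has weight at most 1. In the ordered case this follows from part 3. In the unordered case, apply the preceding argument to $g_0$, for which $j\ge1$, and take the half-difference of a constant word and a word with one exception. Hence any $N$ points of the chain are $(1/N)$-shattered. ∎

### Proof of Lemma 3

Split $S$ into parts $S_1,S_2$ of sizes at least $\lfloor|S|/2\rfloor$. Let $\beta_i$ be the maximum of $f(x)$ over the $f\in K$ that vanish on $S\setminus S_i$, and assume that $\beta_1\le\beta_2$.

Given values in $[-\gamma,\gamma]$ on $S_1$, choose $f\in K$ that takes these values and vanishes on $S_2$. Then $|f(x)|\le\beta_1$. By symmetry and convexity, some $f'\in K$ vanishes on $S_1$ and has $f'(x)=-f(x)$. The function $(f+f')/2$ takes half of the given values on $S_1$ and vanishes at $x$. ∎

### Proof of Lemma 4

We have $m\ge c/\gamma$ and $\log n\asymp\log(1/\gamma)$. Because $\alpha>0$, it follows that $l\log n=o(m)$. The expected counts $np_x$ have order $\delta^{-2}$ on $M$, order $ml$ on $A$, and order $n$ elsewhere. Each grows at least as a power of $n$, and the support has at most $n$ points. Chernoff's and Hoeffding's inequalities show that with probability at least $1-1/n$,

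$$\frac12\le\frac{\hat p_x}{p_x}\le2,\qquad|\bar Y_x-u(x)|^2\le\frac{C\log n}{np_x}\quad\text{for all }x. \tag{A.1}$$

This gives the first assertion. It also gives the first two statements of part 2, since $t\asymp1/l$.

On the event (A.1), the identity $\hat R_\phi(f)=\sum_x\hat p_xQ_{\bar Y_x}(f(x))$ implies that $\hat R_\phi(f)-\hat R_\phi(\hat z)\asymp\|f-\hat z\|^2$ for $|f|\le B$. The constants depend only on $\phi$ and $B$, which proves part 1.

Given counts as in (A.1), the second and fourth moments of $\bar Y_x-u(x)$ on $M$ are at most $C\delta^2/w$ and $C\delta^4/w^2$. By Markov's inequality, outside a further event of probability $.1$,

$$\sum_{M}p_x(\hat z-a)^2\le C\delta^2,\qquad\sum_Mp_x(\hat z-a)^4\le C\delta^4/w.$$

The first bound completes part 2. By the choice of $M$, we can take $y$ equal on $M$ to $\hat z-a$ truncated at $\pm c_2\gamma$. Its squared error is at most $C\delta^4/(wc_2^2\gamma^2)$. Because $\delta^2\asymp\mu\gamma^2$, this is at most $\epsilon\delta^2$ for small $\mu$. ∎

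### Proof of Lemma 5

Put $\sigma=\delta/\sqrt w$, and condition on covariates whose counts satisfy (A.1). The signs $\xi_x=\operatorname{sign}(\bar Y_x-u(x))$, $x\in M$, are independent. By the Berry–Esseen theorem, their means tend to 0 uniformly. The same theorem and the law of large numbers give a $c_1>0$, depending only on $\phi$ and $B$, such that with probability tending to 1,

$$\xi_x(\hat z(x)-a)\ge2c_1\sigma$$

at no fewer than $.9m$ points.

Take $\epsilon_0=c_1^2/10$. Any $f$ as in the lemma has $|f-\hat z|\le c_1\sigma$ at no fewer than $.9m$ points. Writing $[\cdot]$ for truncation to $[-1,1]$, we get

$$\frac1m\sum_{x\in M}\xi_x\Big[\frac{f(x)-a}{c_1\sigma}\Big]\ge.6. \tag{A.2}$$

Suppose that (10) fails. On $M$, the function $f-a$ is then a constant plus a function of weight at most $\theta$. At some point of $M$ we have $f-a=o(1)$, so the constant has absolute value at most $2\theta$ for large $k$. By Lemma 2, part 1, $f-a$ agrees on $M$ with a function of weight at most $3\theta$.

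Let $\mathcal H$ consist of the restrictions to $M$ of $[f'/(c_1\sigma)]$, where $f'$ has weight at most $3\theta$. Truncation does not increase the fat-shattering dimension. By (E1) and (7), $\mathcal H$ has a $1/4$-net, in $L_2$ of the uniform distribution on $M$, whose log cardinality is at most

$$Cd(c\sigma/\theta)\le C'(\theta/\sqrt\mu)^{1/2}d(\gamma)\le m/100,$$

provided that $\theta$ is small enough.

By (A.2), some member of this net has average product with $\xi$ at least $.35$. Hoeffding's inequality and a union bound show that, for large $k$, this has probability at most $\exp(m/100-(.3)^2m/2)$, which tends to 0. ∎

### Proof of Theorem 3

*Upper bound.* By (6), almost surely $u=J(f^*)$, where

$$J(a)=\frac{\phi'(-a)-\phi'(a)}{\phi'(-a)+\phi'(a)}.$$

Consider the $a\in[-B,B]$ at which the numerator is no larger than the denominator in absolute value. There the denominator has absolute value at least $\max\{c|a|,\,2|\phi'(0)|-C|a|\}$, which is bounded away from 0. Thus $J$ is Lipschitz on this set, and we extend it to a Lipschitz function with values in $[-1,1]$.

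Fix $\rho'>\rho$ and $N=\lfloor(n+1)/2\rfloor$. We use the first $N$ labels and the covariates $X_1,\ldots,X_{2N-1}$, and write $X_{2N}$ for the point to be classified.

For $1/n\le r\le1$, choose an $r$-cover $\mathcal C$ of $J\circ\mathcal F$ in the supremum norm on these $2N$ points, without regard to their order. By (E3),

$$\log(2n|\mathcal C|^2)\le\Lambda:=Cr^{-\rho'}\log^2n.$$

For each set $T=\{v-v'>4r\}$ with $v,v'\in\mathcal C$, let $N_T$ count the labeled observations in $T$. Let $\hat u_r$ be the first $v\in\mathcal C$ such that, for every such $T$,

$$\Big|\sum_{i\le N:\,X_i\in T}(Y_i-v(X_i))\Big|\le\tfrac32rN_T+C\Lambda/r.$$

Put $\hat u_r=0$ if there is none.

Some $v^*\in\mathcal C$ is within $r$ of $u$. By Hoeffding's inequality, it passes this test with probability at least $1-1/n$. Subtracting the tests for $\hat u_r$ and $v^*$ then gives $N_T\le2C\Lambda/r^2$ for both sets $T=\{\pm(\hat u_r-v^*)>4r\}$.

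Given the unordered covariates, the labeled points form a uniformly random half. By Chernoff's bound for sampling without replacement, with probability at least $1-1/n$ every $T$ contains at most $4N_T+C\Lambda$ of all $2N$ points. Because $\hat u_r$ is symmetric in the unlabeled points,

$$\Pr\big(|\hat u_r(X_{2N})-u(X_{2N})|>5r\big)\le\frac{C\log^2n}{nr^{2+\rho'}}. \tag{A.3}$$

Let $r$ range over the dyadic values between some dyadic $r_0$ and 1. Predict with the sign of $\hat u_r$ at the largest $r$ for which $|\hat u_r|>5r$, and arbitrarily if there is none. A point with $|u|>10r$ is misclassified only if the event in (A.3) occurs at a scale at least $r$. Summing over scales bounds the expected excess risk by

$$\mathbf E|u|\mathbb 1[|u|\le10r_0]+\frac{C\log^2n}{nr_0^{1+\rho'}}.$$

By (2), the first term, say $\beta$, satisfies $\beta\le10r_0c_0\beta^\alpha$. For $\alpha=1$, it vanishes when $r_0$ is a small constant. For $\alpha<1$, it is $O(r_0^{1/(1-\alpha)})$, and we take $r_0\asymp n^{-(1-\alpha)/(2-\alpha+\rho'(1-\alpha))}$. Letting $\rho'$ decrease to $\rho$ gives the upper bound.

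*Lower bound.* Take a $\gamma$-shattered set of size $d(\gamma)$, with $\gamma$ small. Give all but one of its points mass $c/(n\gamma^2)$ and arbitrary values $f^*=\pm B\gamma$. Give the last point the remaining mass and $f^*=0$. Changing one sign gives a sample distribution at Kullback–Leibler divergence $O(c)$. For small $c$, Assouad's lemma bounds the minimax excess risk over these distributions below by a constant times $d(\gamma)/(n\gamma)$.

For $\alpha<1$, take $n=\lceil d(\gamma)\gamma^{-2-\alpha/(1-\alpha)}\rceil$. Then (3) verifies (2), and the lower bound has order $\gamma^{1/(1-\alpha)}$. Let $\gamma\to0$ along a sequence with $d(\gamma)=\gamma^{-\rho+o(1)}$. For $\alpha=1$, fix $\gamma$ and let $n\to\infty$ to obtain order $1/n$. ∎
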